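# The noise floor of full-low evaluation methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-low evaluation methods alternate between finite-difference line searches (`Full-Eval`) and direct-search iterations along a random direction and its negative (`Low-Eval`). They never estimate the noise in the objective and rely on the `Low-Eval` iterations to cope with it. We determine the accuracy that this design delivers.

Suppose that a function of $n$ variables has an $L$-Lipschitz gradient and initial optimality gap $\Delta$, and is evaluated with errors of size at most $\varepsilon$. When the stepsize is doubled after successes and halved after failures, the gradient norm reaches, with high probability, the order

$$\sqrt{nL\varepsilon}\;\,2^{\sqrt{\log_2(\Delta/\varepsilon)}}.$$

The number of `Low-Eval` iterations needed is of the same order as without noise. For strongly convex functions with condition number $\chi$, the ratio $\Delta/\varepsilon$ can be replaced by $n\chi$. Both accuracies are sharp up to constant factors, already for convex quadratics with independent uniform noise. Polling the negative direction is essential: with two independent directions, the method can stall at gradient norms of order $\varepsilon^{1/3}$.

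## 1 Introduction

Derivative-free optimization (DFO) is often applied to functions computed by simulation, whose values carry errors of unknown size. We consider the problem

$$\min_{x\in\mathbb R^n}\ \phi(x),$$

where $\phi$ is smooth and an evaluation returns a number $f(x)$ with $|f(x)-\phi(x)|\le\varepsilon$. The noise level $\varepsilon>0$ is not given to the algorithm.

The full-low evaluation methods of Berahas, Sohab, and Vicente [5] use a fixed, very small finite-difference (FD) parameter and do not relax any acceptance test. When the line search breaks down, control passes to probabilistic direct search along a random direction and its negative. This is offered in [5] as an alternative to noise estimation. It is supported there by experiments, while the theory concerns exact function values. We ask how accurate such a method is, and what it loses by not knowing $\varepsilon$.

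### 1.1 How current DFO methods deal with bounded noise

The natural benchmark for the gradient norm is $\sqrt{nL\varepsilon}$, the order of the error in a forward FD gradient with the best parameter. Line-search methods deal with noise by estimating it [3] and by relaxing the decrease condition according to its level [4, 10]. Implicit filtering [12], deterministic direct search [7, Section 3.1], and interpolation-based trust-region methods [6] shrink their sampling radius only after examining a full stencil or model. Their radius therefore cannot pass the noise scale while the gradient is large. The price is a sample set of at least $n$ points.

Probabilistic direct search [8] needs only two evaluations per iteration. Without noise, it reaches gradient norm $G$ in $\mathcal O(nG^{-2})$ evaluations. However, unlucky directions can shrink its stepsize at any time, and under noise a very small stepsize may never recover.

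Existing guarantees avoid this difficulty by changing the algorithm. Chaudhry, Scheinberg, and Sun [6] identify the lack of a lower bound on the radius as the main obstacle for noisy random-subspace methods, and modify their method accordingly. Kimiaei and Yousefi [14] sample symmetric pairs, but take a number of pairs logarithmic in the iteration budget and assume a minimum stepsize compatible with the noise; see also [13]. For stochastic adaptive methods, Jin, Scheinberg, and Xie [11] bound the stepsize from below through a random walk with a fixed failure probability. Such a bound decays polynomially with the number of iterations.

On the negative side, Arnold and Beyer [2] studied how the stored value in a noisy $(1+1)$ evolution strategy becomes too optimistic and lowers the success rate. Huang and Zhang [9] proved that noise-free probabilistic direct search fails with positive probability when it polls too few directions. We know of no earlier matching upper and lower bounds on the accuracy of unmodified probabilistic direct search under noise, with or without `Full-Eval` iterations.

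### 1.2 A sharp noise floor without noise estimation

Suppose that each `Low-Eval` iteration polls $m$ random directions and their negatives, and that a failure multiplies the stepsize by $\theta$. We prove that the worst-case attainable gradient norm has order

$$\sqrt{nL\varepsilon}\,\exp\sqrt{\frac{\ln(1/\theta)\,\ln R}{m}}. \tag{1.1}$$

Here $R=\Delta/\varepsilon$ for smooth functions, and $R=nL/\mu$ for $\mu$-strongly convex ones. The expansion factor affects only the constants. The choice in [5] is $m=1$ and $\theta=1/2$.

Thus the loss relative to the benchmark grows faster than every power of $\ln R$ and more slowly than every power of $R$. The loss is present even for $\phi(x)=L\|x\|^2/2$, where $R=n$.

The following informal calculation explains (1.1). Let the gradient norm be about $e^w\sqrt{nL\varepsilon}$, and write the stepsize as $e^\ell\sqrt{\varepsilon/L}$. For $|\ell|\le w$, a pair $\pm d$ fails with probability about $e^{-(w-|\ell|)}$. Curvature causes the failures for $\ell>0$ and noise causes them for $\ell<0$. Falling through the whole interval $[-w,w]$ then has probability about $\exp(-mw^2/\ln(1/\theta))$. Equating this with $1/R$ gives (1.1).

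The upper bound allows adversarial noise and arbitrary monotone `Full-Eval` iterations. The lower bound holds for $n\ge4$ and the additive uniform noise tested in [5], when the FD gradient is dominated by noise. It also shows that independent directions lose a power of $\varepsilon$.

### 1.3 Structure of the paper and notation

Section 2 describes the methods. Section 3 proves the upper bound, then the lower bound, and then applies both to FD line searches, including BFGS. Section 4 contains concluding remarks.

Norms are Euclidean, and $t_+=\max(t,0)$. We use Ville's inequality: a non-negative supermartingale starting at $S_0$ ever reaches $t$ with probability at most $S_0/t$. We also use Hoeffding's lemma: if $|X|\le M$, then $\mathbb Ee^{sX}\le e^{s\mathbb EX+s^2M^2/2}$.

## 2 Full-low evaluation methods with noisy function values

The method stores the value $f_k$ observed at $x_k$ and does not evaluate it again. This agrees with the cost of at most two evaluations per `Low-Eval` iteration in [5].

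> **Algorithm 1: Full-low evaluation.** Choose $x_0$, $\alpha_0>0$, $\lambda>1$, $\theta\in(0,1)$, an integer $m\ge1$, and an iteration type $t_0$. Set $f_0=f(x_0)$. For $k=0,1,\dots$:
>
> 1. If $t_k=$ `Full-Eval`, produce a point $x_{k+1}$ with observed value $f_{k+1}\le f_k$, possibly keeping the current ones. Set $\alpha_{k+1}=\alpha_k$.
> 2. If $t_k=$ `Low-Eval`, draw $d^1,\dots,d^m$ uniformly on the unit sphere, independently of each other and of the past. Try $d=d^1,-d^1,\dots,d^m,-d^m$ in turn until
> $$f(x_k+\alpha_kd)\le f_k-\rho(\alpha_k).$$
> On success, accept this point and its value, and set $\alpha_{k+1}=\lambda\alpha_k$. On failure, keep $x_k$ and $f_k$, and set $\alpha_{k+1}=\theta\alpha_k$.
> 3. Choose $t_{k+1}$ from the history.

We call Step 2 *paired polling*. In *independent polling*, only $d^1,\dots,d^m$ are tried. Polling is paired unless we say otherwise.

In [5], a `Full-Eval` iteration computes a forward FD gradient $g_k$ with parameter $h$, and a direction $p_k$. It backtracks on $\beta$ until

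$$f(x_k+\beta p_k)\le f_k+c\beta g_k^\top p_k, \tag{2.1}$$

and gives up when $\beta<\gamma\rho(\alpha_k)$. Here $c\in(0,1)$ and $\gamma>0$. A success is followed by another `Full-Eval` iteration. A failure is followed by `Low-Eval` iterations, which continue until their number of failures reaches the number of backtracks. These details are needed only in Section 3.3.

**Assumption 2.1.** The gradient of $\phi$ is $L$-Lipschitz and $\phi_{low}=\inf\phi$ is finite. Every evaluation has error at most $\varepsilon$ in absolute value. The error may depend on the point and on everything drawn so far.

**Assumption 2.2.** The function $\rho$ is positive and non-decreasing, and $\rho(\alpha)\le L\alpha^2/2$.

The choice $\rho(\alpha)=\min(\gamma_1,\gamma_2\alpha^2)$ of [5] satisfies Assumption 2.2 when $L\ge2\gamma_2$. Both assumptions are in force throughout. We write

$$\Delta=\phi(x_0)-\phi_{low},\quad a=\ln(1/\theta),\quad u=\ln\lambda,\quad \alpha_*=\sqrt{\varepsilon/L},\quad \ell_k=\ln(\alpha_k/\alpha_*).$$

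The stored values are non-increasing and at least $\phi_{low}-\varepsilon$. Their total decrease is therefore at most $\Delta+2\varepsilon$. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on the history at the start of iteration $k$, including $t_k$.

**Lemma 2.1.** *Let $d$ be uniform on the unit sphere of $\mathbb R^n$, with first coordinate $d_1$, and let $v$ be a unit vector.*

*(a) One has $\mathbb E|v^\top d|\le1/\sqrt n$ and $\mathbb P(|v^\top d|\le t)\le\sqrt n\,t$. If $n\ge3$, the density of $v^\top d$ is at most $\sqrt n/2$, and hence $\mathbb P(v^\top d\le-1/(2\sqrt n))\ge1/4$.*

*(b) If $n\ge4$, then $\mathbb E(1-d_1^2)^{-1}\le2$ and*

$$\mathbb P\big(|v^\top d|\le t/\sqrt n,\ d_1^2\le2/3\big)\ge t/8\qquad(0\le t\le1).$$

**Proof.** The first bound follows from $\mathbb E(v^\top d)^2=1/n$. The second is immediate for $n\le2$. For $n\ge3$, the density of $v^\top d$ is $c_n(1-s^2)^{(n-3)/2}$, where $c_n=\Gamma(n/2)/(\sqrt\pi\,\Gamma((n-1)/2))$. Log-convexity of $\Gamma$ gives $n-2\le2\pi c_n^2\le n-1$, which proves (a).

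For $n\ge4$, the beta distribution of $d_1^2$ gives $\mathbb E(1-d_1^2)^{-1}=(n-2)/(n-3)\le2$. On $|s|\le1/\sqrt n$, the density of $v^\top d$ is at least $\sqrt{n/(4\pi e)}\ge\sqrt n/8$. For such $s$,

$$\mathbb E[d_1^2\mid v^\top d=s]=s^2v_1^2+\frac{(1-s^2)(1-v_1^2)}{n-1}\le\frac13 .$$

By Markov's inequality, $d_1^2\le2/3$ with conditional probability at least $1/2$. $\square$

## 3 Attainable accuracy of full-low evaluation methods

### 3.1 Accuracy and complexity under arbitrary bounded noise

We begin with the probability that a poll fails.

**Lemma 3.1.** *At a `Low-Eval` iteration with $\nabla\phi(x_k)\ne0$, the conditional failure probability satisfies*

$$q_k\le\left(\frac{3\sqrt{nL\varepsilon}\,e^{|\ell_k|}}{\|\nabla\phi(x_k)\|}\right)^m .$$

**Proof.** If both $\pm d$ fail, then $\phi(x_k\pm\alpha_kd)-\phi(x_k)>-2\varepsilon-\rho(\alpha_k)$. Smoothness and Assumption 2.2 give

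$$|\nabla\phi(x_k)^\top d|<L\alpha_k+2\varepsilon/\alpha_k\le3\sqrt{L\varepsilon}\,e^{|\ell_k|}.$$

This necessary condition does not involve the errors. Apply Lemma 2.1(a) to the $m$ independent directions. $\square$

Set

$$\sigma=1+2a,\qquad B=\max\left\{\frac{3e^{\sigma+a}}{1-e^{-u/a}},\ \frac{6e^a(u+a)}{u}\right\}.$$

For a parameter $w\ge a$, define

$$G=B\sqrt{nL\varepsilon}\,e^w,\qquad \bar\alpha=\alpha_*e^w,\qquad\bar\rho=\rho(\bar\alpha/\lambda),\qquad T=1+D/\bar\rho, \tag{3.1}$$

where $D=\Delta+2\varepsilon$. If $\phi$ satisfies the Polyak–Łojasiewicz (PL) inequality $\|\nabla\phi\|^2\ge2\mu(\phi-\phi_{low})$ with $0<\mu\le L$, we may instead take $D=G^2/(2\mu\theta^2)+2\varepsilon$. This covers $\mu$-strongly convex functions.

Let $k_G$ be the first index with $\|\nabla\phi(x_k)\|\le G$, and let $k_c$ be the first index with $\ell_k<-w$. The next lemma bounds the probability that the stepsize collapses too early.

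**Lemma 3.2.** *If $\alpha_0\ge\alpha_*$, then*

$$\mathbb P(k_c<k_G)\le e^{-mw^2/(2a)}+2Te^{-mw^2/a}.$$

**Proof.** Define

$$\psi(t)=\sigma+(w-|t|)_+,\qquad V(\ell)=\exp\Big(-\frac ma\int_{-w}^{\ell}\psi(t)\,dt\Big).$$

The function $V$ is decreasing, $V\ge1$ on $(-\infty,-w]$, and $V(\ell_0)\le V(0)\le e^{-mw^2/(2a)}$. Since $\psi$ is $1$-Lipschitz and $\psi\ge1$,

$$V(\ell-a)\le e^{m(\psi(\ell)+a)}V(\ell),\qquad V(\ell+u)\le e^{-u/a}V(\ell). \tag{3.2}$$

`Full-Eval` iterations do not change $V(\ell_k)$. Consider a `Low-Eval` iteration $k<\min(k_G,k_c)$, and put $z_k=\ln(\|\nabla\phi(x_k)\|/G)>0$. Call the iteration *long* if $\ell_k>w+z_k$.

If it is not long, then $-w\le\ell_k\le w+z_k$, so $w+z_k-|\ell_k|\ge\psi(\ell_k)-\sigma$. Lemma 3.1 gives $q_k\le(3/B)^me^{-m(\psi(\ell_k)-\sigma)}$. By (3.2) and the choice of $B$,

$$\mathbb E_kV(\ell_{k+1})\le\big[(3e^{\sigma+a}/B)^m+e^{-u/a}\big]V(\ell_k)\le V(\ell_k).$$

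A long iteration increases $V$ only if it fails, and then by at most $V(\ell_k-a)$. We bound the sum of these increases along every trajectory.

Split $(w,\infty)$ into the intervals $J_i=(w+ia,\,w+(i+1)a]$, $i\ge0$. Since $w\ge a$,

$$\int_{-w}^{w-a}\psi=w^2-a^2/2+\sigma(2w-a)\ge w^2 .$$

It follows that

$$V(\ell-a)\le e^{-mw^2/a}e^{-\sigma i}=e^{-mw^2/a}e^{-i}\theta^{2i}\qquad(\ell\in J_i). \tag{3.3}$$

A failure with $\ell_k\in J_i$ leads to $\ell_{k+1}\le w+ia$. Before another failure in $J_i$, some success must cross the level $w+ia$ upwards. Its stepsize exceeds $\bar\alpha/\lambda$, so it lowers the stored value by at least $\bar\rho$.

At the first long failure in $J_i$, we have $f_k-\phi_{low}+\varepsilon\le\theta^{-2i}D$. This is clear for $D=\Delta+2\varepsilon$. In the PL case it follows from $z_k<\ell_k-w\le(i+1)a$, which means $\|\nabla\phi(x_k)\|<G\theta^{-(i+1)}$.

Hence $J_i$ contains at most $1+\theta^{-2i}D/\bar\rho\le\theta^{-2i}T$ long failures. By (3.3), all long iterations together increase $V$ by at most $2Te^{-mw^2/a}$. Therefore, for every $k$,

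$$\mathbb EV(\ell_{\min(k,k_G,k_c)})\le e^{-mw^2/(2a)}+2Te^{-mw^2/a}.$$

The left side is at least $\mathbb P(k_c\le k,\ k_c<k_G)$. Let $k\to\infty$. $\square$

Next we count iterations. We use a potential that penalizes an unsuitable log-stepsize, as in [1].

**Lemma 3.3.** *There is $C=C(\lambda,\theta)$ such that, for $\delta\in(0,1)$, with probability at least $1-\delta/3$ the number of `Low-Eval` iterations before $\min(k_G,k_c)$ is at most*

$$N_\delta=C\left(\frac{\Delta+2\varepsilon}{\bar\rho}+\Big|\ln\frac{\alpha_0}{\bar\alpha}\Big|+\ln\frac3\delta\right).$$

**Proof.** Let $\Phi_k=2u(f_k-\phi_{low}+\varepsilon)/\bar\rho+|\ell_k-w|\ge0$. It does not increase at `Full-Eval` iterations. At a `Low-Eval` iteration, $\Phi_{k+1}-\Phi_k\le X_k$, where

$$X_k=\begin{cases}-u&\text{on success},\\-a&\text{on failure with }\ell_k\ge w+a,\\ a&\text{on any other failure}.\end{cases}$$

Indeed, a success with $\ell_k\le w-u$ lowers the second term by $u$. Any other success lowers the first term by at least $2u$ and raises the second by at most $u$.

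If $k<\min(k_G,k_c)$ and $\ell_k<w+a$, Lemma 3.1 gives $q_k\le(3e^a/B)^m\le u/(2(u+a))$. Thus $\mathbb E_kX_k\le-b$ at all the iterations being counted, where $b=\min(u/2,a)$. With $s=b/\max(u,a)^2$, Hoeffding's lemma gives $\mathbb E_ke^{s(X_k+b/2)}\le1$.

By Ville's inequality, with probability at least $1-\delta/3$ every partial sum of $X_k+b/2$ over these iterations is at most $s^{-1}\ln(3/\delta)$. Every partial sum of $X_k$ is at least $-\Phi_0$. The number of terms is therefore at most $2(\Phi_0+s^{-1}\ln(3/\delta))/b$. $\square$

**Theorem 3.1.** *Let $\alpha_0\ge\alpha_*$ and $\delta\in(0,1)$. Suppose that $w\ge a$ satisfies*

$$w^2\ge\frac am\ln\frac{9T}{\delta^2}.$$

*Then, with probability at least $1-\delta$, Algorithm 1 performs at most $N_\delta$ `Low-Eval` iterations before reaching an iterate with $\|\nabla\phi(x_k)\|\le B\sqrt{nL\varepsilon}\,e^w$.*

**Proof.** Lemma 3.2 gives $\mathbb P(k_c<k_G)\le\delta/3+2\delta^2/9$. Combine this with Lemma 3.3. $\square$

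**Corollary 3.1.** *Let $\rho(\alpha)=\min(\gamma_1,\gamma_2\alpha^2)$ with $2\gamma_2\le L$. Let $\varepsilon\le\min(\Delta,\gamma_1)$ and $\alpha_0\ge\alpha_*$. There is $C_\delta$, depending only on $\lambda,\theta,L/\gamma_2,\delta$, such that Theorem 3.1 applies with*

$$G=C_\delta\sqrt{nL\varepsilon}\,\exp\sqrt{(a/m)\ln R}$$

*in each of the following cases:*

*(i) $R=\Delta/\varepsilon$;*

*(ii) $R=nL/\mu$, provided that $\phi$ satisfies the PL inequality and $G^2\le nL\gamma_1$.*

*Whenever $G^2\le nL\gamma_1$, the first term of $N_\delta$ is $\mathcal O(nL^2\Delta/(\gamma_2G^2))$.*

**Proof.** We always have $\bar\rho\ge\rho(\alpha_*/\lambda)=\gamma_2\varepsilon/(\lambda^2L)$. If $G^2\le nL\gamma_1$, then $\bar\rho=\gamma_2G^2/(\lambda^2B^2nL^2)$, which proves the last claim.

Use the first estimate in case (i). In case (ii), use the second together with $\varepsilon\le G^2/(nL)$. Both give $T\le C'R$, where $C'\ge1$ depends only on $\lambda,\theta,L/\gamma_2$. Now take

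$$w=\sqrt{(a/m)\ln R}+a+\sqrt{a\ln(9C'/\delta^2)}.\qquad\square$$

The condition $G^2\le nL\gamma_1$ holds for all small $\varepsilon$. The iteration count then has the noise-free order $nG^{-2}$ of [8]. In the PL case, every iterate from $k_G$ onwards satisfies $\phi(x_k)-\phi_{low}\le G^2/(2\mu)+2\varepsilon$. Since $C_\delta$ does not depend on $m$, using $m\ge\ln R$ pairs recovers the benchmark $\sqrt{nL\varepsilon}$.

**Remark 3.1.** Theorem 3.1 counts `Low-Eval` iterations, so it delivers a small gradient only if the method performs enough of them. A cap on consecutive `Full-Eval` iterations ensures this, and Proposition 3.1 gives a setting where it is automatic. Some proviso is necessary. With rounded function values, $g_k$ can vanish at a non-stationary point, and the null step then satisfies (2.1) forever.

### 3.2 A matching lower bound under uniform noise

We now show that the extra factor is really incurred. In this subsection, polling may be paired or independent. Constants denoted by $A,A',C,C_i$ depend only on $\lambda,\theta,m$.

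Let $n\ge4$, $0<\mu\le L$, $\chi=L/\mu$, and $w\ge3$. We drop the factor $B$ from (3.1) and put

$$G=\sqrt{nL\varepsilon}\,e^w,\qquad\bar\alpha=\alpha_*e^w=\frac G{\sqrt nL},\qquad\text{so that}\qquad \frac{\bar\alpha G}{\sqrt n}=\varepsilon e^{2w}.$$

Writing $x=(\xi,x^\perp)\in\mathbb R\times\mathbb R^{n-1}$, consider

$$\phi(x)=\frac\mu2\xi^2+\frac L2\|x^\perp\|^2,\qquad x_0=(2G/\mu,\,0). \tag{3.4}$$

**Assumption 3.1.** Each evaluation has a fresh error, uniform on $[-\varepsilon,\varepsilon]$ and independent of everything drawn before it.

**Assumption 3.2.** Every `Full-Eval` iteration satisfies $f_k-f_{k+1}\ge5\chi G\|x_{k+1}-x_k\|$.

Assumption 3.2 holds trivially for unsuccessful iterations. For successful ones, it describes a line search whose approximate gradient has been inflated by noise; see Section 3.3.

Let $\zeta_k=f_k-\phi(x_k)$. Since $\Delta=2G^2/\mu$ and $\varepsilon\le G^2/(4\mu)$, all iterates lie in the convex set $\{\phi\le5G^2/(2\mu)\}$. On this set, $\mu|\xi|\le3G$ and $\|\nabla\phi\|\le3\chi G$. The total decrease of $f_k$ is also at most $5G^2/(2\mu)$. Assumption 3.2 therefore implies:

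**(F)** `Full-Eval` iterations increase neither $\zeta_k$ nor $f_k-\mu\xi_k^2/2$, and their steps have total length at most $G/(2L)$.

Let $k_e$ be the first index with $\xi_k<G/\mu$. Before $k_e$, we have $\|\nabla\phi(x_k)\|\ge G$. Let $\mathcal L$ be the set of `Low-Eval` iterations before $k_e$.

For a trial direction $d$ whose evaluation has error $\zeta$, the observed change is

$$Z=\alpha_k\nabla\phi(x_k)^\top d+\tfrac12\alpha_k^2Q(d)+\zeta-\zeta_k,\qquad Q(d)=L-(L-\mu)d_1^2. \tag{3.5}$$

Here $L(1-d_1^2)\le Q(d)\le L$. The trial is acceptable exactly when $Z\le-\rho(\alpha_k)$. We regard all trial errors as drawn, even when polling stops early. By Lemma 2.1(a),

$$\mathbb E_k|\xi_{k+1}-\xi_k|\le m\alpha_k/\sqrt n\qquad(k\in\mathcal L). \tag{3.6}$$

Let $\pi_k$ be the conditional success probability, and put $\bar\pi=(1-\theta)/(2\lambda)$. Then

$$\pi_k\le\bar\pi\quad\Longrightarrow\quad\mathbb E_k\alpha_{k+1}\le\tfrac12(1+\theta)\alpha_k. \tag{3.7}$$

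We first show that progress requires many iterations in which both the gradient and the stepsize are moderate.

**Lemma 3.4.** *Let Assumptions 3.1–3.2 hold. There is $A\ge1$ such that the set*

$$\mathcal E=\{k\in\mathcal L:\ \|\nabla\phi(x_k)\|\le AG,\ \alpha_k\le A\bar\alpha\}$$

*satisfies*

$$\mathbb E\sum_{k\in\mathcal L}\alpha_k\le C\Big(\alpha_0+\bar\alpha+\mathbb E\sum_{k\in\mathcal E}\alpha_k\Big).$$

**Proof.** Put $b_k=G\alpha_k/\sqrt n$ and

$$C_1=\frac{2(3m+1)}{1-\theta},\qquad C_2=\frac{8m(3m+C_1\lambda+1)}{\bar\pi^2},\qquad Y_k=f_k+\varepsilon-\frac\mu2\xi_k^2+C_1b_k .$$

Then $Y_k\ge0$, and by (F) it does not increase at `Full-Eval` iterations. For $k\in\mathcal L$, (3.6) bounds the expected absolute change of $\mu\xi_k^2/2$ by $3mb_k$. There are three cases.

*Case 1: $\pi_k\le\bar\pi$.* By (3.7),

$$\mathbb E_kY_{k+1}-Y_k\le3mb_k-\tfrac12C_1(1-\theta)b_k=-b_k.$$

*Case 2: $\pi_k>\bar\pi$ and $L\|x_k^\perp\|\ge C_2G$.* Condition on $d_1$ and $\zeta$ in (3.5). Then $Z$ is a constant plus $\alpha_kL\|x_k^\perp\|\sqrt{1-d_1^2}$ times a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. By Lemma 2.1, after averaging over $d_1$ and $\zeta$, the density of $Z$ is at most $\sqrt n/(\alpha_kL\|x_k^\perp\|)$.

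Let $r=\bar\pi\alpha_kL\|x_k^\perp\|/(4m\sqrt n)$. The probability that one of the at most $2m$ trials has $Z\in[-\rho(\alpha_k)-r,-\rho(\alpha_k)]$ is at most $\bar\pi/2$. Hence, with probability at least $\bar\pi/2$, the iteration succeeds and lowers the stored value by at least $r$. This gives

$$\mathbb E_kY_{k+1}-Y_k\le\Big(-\frac{\bar\pi^2C_2}{8m}+3m+C_1\lambda\Big)b_k=-b_k .$$

*Case 3: $\pi_k>\bar\pi$ and $L\|x_k^\perp\|<C_2G$.* Here $\mathbb E_kY_{k+1}-Y_k\le(3m+C_1\lambda)b_k$ and $\|\nabla\phi(x_k)\|\le(C_2+3)G$. We claim that $k\in\mathcal E$ for a suitable $A\ge C_2+3$.

Let $t=\bar\pi/(6m)$. By Lemma 2.1 and Markov's inequality, a trial direction satisfies

$$1-d_1^2\ge t\qquad\text{and}\qquad|\nabla\phi(x_k)^\top d|\le\frac{(C_2+3)G}{t\sqrt n}$$

with probability at least $1-3t$. If $\alpha_k>A\bar\alpha$, then $\varepsilon\le b_k$, and such a direction has

$$Z\ge b_k\big(At/2-(C_2+3)/t-2\big).$$

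Choose $A$ so large that this is positive. Then $\alpha_k>A\bar\alpha$ would imply $\pi_k\le6mt=\bar\pi$, a contradiction. This proves the claim.

Summing the expected changes up to $k_e$ and using $Y_k\ge0$, we obtain

$$\mathbb E\sum_{k\in\mathcal L}b_k\le Y_0+(3m+C_1\lambda+1)\,\mathbb E\sum_{k\in\mathcal E}b_k .$$

Finally, $Y_0\le2\varepsilon+C_1b_0\le(G/\sqrt n)(\bar\alpha+C_1\alpha_0)$. $\square$

Every iteration in $\mathcal E$ can start a permanent collapse. The pattern of a run of failures followed by summable stepsizes appears in the noise-free analysis of [9]. Here the run must cross a range where failure is very unlikely, and summability comes from an optimistic stored value.

**Lemma 3.5.** *Let Assumptions 3.1–3.2 hold, and put $\nu=m\ln2/a$. There are constants $A'\ge A$ and $C_0\ge1$ such that, whenever $k\in\mathcal E$,*

$$\mathbb P_k\Big(\sum_{j\in\mathcal L,\ j\ge k}\alpha_j\le A'\bar\alpha\Big)\ge P_w:=\begin{cases}e^{-mw^2/a-C_0w}&\text{for paired polling},\\ e^{-2\nu w}/C_0&\text{for independent polling}.\end{cases}$$

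**Proof.** Set

$$\Lambda=(A+2)G,\quad\eta=\frac{\bar\pi}{4m},\quad C_3=\frac{2(m+1)}{1-\theta},\quad U_j=\frac{\zeta_j+\varepsilon}{\varepsilon},\quad r_j=\frac{\Lambda\alpha_j}{\sqrt n\,\varepsilon}=(A+2)e^{\ell_j+w}.$$

We prescribe outcomes for the successive iterations $j\in\mathcal L$, $j\ge k$, in four stages. If $\mathcal L$ ends earlier, the remaining prescriptions are void. We write $v$ for the current normalized gradient.

The first three stages contain at most one successful poll, of length at most $\bar\alpha/2$. By (F), the gradient norm stays below $(A+1)G$ during these stages.

*Stage 1: reduce the stepsize to at most $\bar\alpha/2$.* While $\alpha_j>\bar\alpha/2$, require all drawn directions to satisfy $d_1^2\le2/3$ and $|v^\top d|\le1/(24(A+2)\sqrt n)$. Every trial then has

$$Z\ge\alpha_j\Big(\frac{L\alpha_j}6-\frac G{24\sqrt n}\Big)-2\varepsilon\ge\varepsilon\Big(\frac{e^{2w}}{48}-2\Big)>0,$$

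so the poll fails. At most $\lceil\ln(2A)/a\rceil$ iterations are needed. By Lemma 2.1(b), this stage has probability bounded below by a positive constant.

*Stage 2: obtain $U_j\le\eta$.* Skip this stage if the inequality already holds. Otherwise, require the first trial to have $v^\top d\le-1/(2\sqrt n)$ and error $\zeta\le-(1-\eta)\varepsilon$. This has probability at least $\eta/8$. Since $\zeta<\zeta_j$ and $\alpha_j\le\bar\alpha/2$,

$$Z+\rho(\alpha_j)\le-\frac{\alpha_jG}{2\sqrt n}+L\alpha_j^2\le0,$$

so the trial is accepted. Afterwards $U_j\le\eta$ and $\ell_j\le w+u$.

*Stage 3: fail until $C_3r_j\le\eta$.* This takes at most $2w/a+C$ failures. By (F), $\zeta_j\le-(1-\eta)\varepsilon\le-\varepsilon/2$ throughout.

For paired polling, suppose that both errors of a pair are non-negative, that $d_1^2\le2/3$, and that

$$|v^\top d|\le\frac{e^{-(w-|\ell_j|)_+}}{6(A+2)\sqrt n}.$$

Then $|\nabla\phi(x_j)^\top d|\le\sqrt{L\varepsilon}\,e^{|\ell_j|}/6\le(L\alpha_j+\varepsilon/\alpha_j)/6$. By (3.5), both trials have $Z\ge\varepsilon/3$ and fail. Lemma 2.1(b) shows that the whole poll fails with probability at least

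$$\big(192(A+2)\big)^{-m}e^{-m(w-|\ell_j|)_+}.$$

The values $\ell_j$ form an arithmetic progression with step $-a$, so $\sum_j(w-|\ell_j|)_+\le w^2/a+w$. The stage therefore has probability at least $e^{-mw^2/a-Cw}$.

For independent polling, $Z\ge\alpha_j\nabla\phi(x_j)^\top d+\zeta$, and the right side is symmetric about zero. Each poll fails with probability at least $2^{-m}$, so the stage has probability at least $e^{-2\nu w}/C$.

*Stage 4: remain collapsed.* Let $j_0$ be the index at which this stage starts, and define

$$S_j=U_j+C_3r_j+\sum_{i\in\mathcal L,\ j_0\le i<j}r_i .$$

Then $S_j\ge0$ and $S_{j_0}\le2\eta$. By (F), $S_j$ does not increase at `Full-Eval` iterations.

Suppose that $j\in\mathcal L$ and $S_j\le4\eta<1$. The earlier stepsizes of this stage sum to at most $\sqrt n\,\varepsilon/\Lambda\le\bar\alpha$. Together with (F), this gives $\|\nabla\phi(x_j)\|\le\Lambda$. By (3.5), an acceptable trial must have

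$$\zeta\le\zeta_j+\alpha_j|\nabla\phi(x_j)^\top d|.$$

Lemma 2.1(a) now yields

$$\pi_j\le m(U_j+r_j)\le4m\eta=\bar\pi,\qquad\mathbb E_jU_{j+1}\le U_j+mr_j .$$

Using (3.7), we obtain

$$\mathbb E_jS_{j+1}-S_j\le mr_j-\tfrac12C_3(1-\theta)r_j+r_j=0.$$

Thus $S_j$, stopped at $k_e$ or on exceeding $4\eta$, is a non-negative supermartingale. By Ville's inequality, it never exceeds $4\eta$ with probability at least $1/2$. On that event, all stepsizes of this stage sum to at most $\bar\alpha$.

The stepsizes in Stages 1 and 3 decrease geometrically from at most $A\bar\alpha$ and $\lambda\bar\alpha$, respectively. The sum over all four stages is therefore at most $A'\bar\alpha$. Multiplying the conditional probabilities completes the proof. $\square$

**Theorem 3.2.** *Apply Algorithm 1 to (3.4) under Assumptions 3.1–3.2. With probability at least*

$$1-\frac C{n\chi}\Big(\frac{\alpha_0}{\bar\alpha}+\frac1{P_w}\Big), \tag{3.8}$$

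*every iterate satisfies $\|\nabla\phi(x_k)\|\ge G$ and $\phi(x_k)-\phi_{low}\ge G^2/(2\mu)$.*

**Proof.** Let $k_1$ be the first element of $\mathcal E$. Given $k_i$, let $k_{i+1}$ be the first later $k\in\mathcal E$ with

$$\sum_{j\in\mathcal L,\ k_i\le j\le k}\alpha_j>A'\bar\alpha .$$

These are stopping times, and Lemma 3.5 gives $\mathbb P(k_{i+1}<\infty)\le(1-P_w)\mathbb P(k_i<\infty)$. The stepsizes indexed by $\mathcal E\cap[k_i,k_{i+1})$ sum to at most $A'\bar\alpha$. Hence $\mathbb E\sum_{k\in\mathcal E}\alpha_k\le A'\bar\alpha/P_w$.

By Lemma 3.4 and (3.6),

$$\mathbb E\sum_{k\in\mathcal L}|\xi_{k+1}-\xi_k|\le\frac C{\sqrt n}\Big(\alpha_0+\frac{\bar\alpha}{P_w}\Big).$$

If $k_e<\infty$, then (F) forces the sum on the left to exceed $G/(2\mu)$. Apply Markov's inequality and the identity $\mu\bar\alpha/(\sqrt nG)=1/(n\chi)$. $\square$

**Corollary 3.2.** *Let Assumptions 3.1–3.2 hold, with $n\ge4$ and $\delta\in(0,1)$. There is $c_*=c_*(\lambda,\theta,m)>0$ such that, in each of the following settings, a problem of the form (3.4) has $\inf_k\|\nabla\phi(x_k)\|\ge G$ with probability at least $1-\delta$.*

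*(i) Polling is paired, $n,L,\Delta,\alpha_0$ are given, $\varepsilon$ is small enough, and*

$$G=c_*\sqrt{nL\varepsilon}\,\exp\sqrt{(a/m)\ln(\Delta/\varepsilon)}.$$

*(ii) Polling is paired, $n,L,\mu,\varepsilon$ are given with $n\chi$ large enough, $\alpha_0\le G/\sqrt{\mu L}$, and*

$$G=c_*\sqrt{nL\varepsilon}\,\exp\sqrt{(a/m)\ln(n\chi)}.$$

*(iii) Polling is independent, $n,L,\Delta,\alpha_0$ are given, $\varepsilon$ is small enough, and*

$$G=c_*\sqrt{nL\varepsilon}\,(\delta\Delta/\varepsilon)^{1/(2\nu+2)}.$$

**Proof.** Write $c_*=e^{-b}$ with $b\ge(C_0+3)a/(2m)$. In (i) and (ii), $w=\sqrt{(a/m)\ln R}-b$, with $R=\Delta/\varepsilon$ and $R=n\chi$, respectively. For large $R$, we have $w\ge3$ and

$$mw^2/a\le\ln R-2bmw/a,\qquad\text{so}\qquad1/P_w\le Re^{-3w}.$$

In (ii), the term subtracted in (3.8) is at most $C((n\chi)^{-1/2}+e^{-3w})$. It tends to zero as $n\chi\to\infty$.

In (i) and (iii), choose $\mu=2G^2/\Delta$, so that the initial gap is $\Delta$. As $\varepsilon\to0$, we have $G\to0$, and hence eventually $\mu\le L$. Moreover,

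$$n\chi=\frac{\Delta}{2\varepsilon}e^{-2w},\qquad\frac{\alpha_0}{n\chi\bar\alpha}=\frac{2G\alpha_0}{\sqrt n\,\Delta}\to0 .$$

In (i), $1/(n\chi P_w)\le2e^{-w}\to0$. In (iii), $1/(n\chi P_w)=2C_0c_*^{2\nu+2}\delta$, which is at most $\delta/(2C)$ if $b$ is large enough. $\square$

Parts (i) and (ii) match Corollary 3.1 up to constants. For example, take $m=1$, $\theta=1/2$, and $\phi(x)=L\|x\|^2/2$. For large $n$ and small $\varepsilon$, the worst-case final optimality gap has order $n\varepsilon\,4^{\sqrt{\log_2n}}$.

For $\lambda=1/\theta=2$, two independent directions have the same evaluation budget as one pair, and they also give convergence without noise [8]. In this case $\nu=2$, and part (iii) shows that they can stall at a gradient norm of order $\sqrt{nL}\,\Delta^{1/6}\varepsilon^{1/3}$. One pair reaches $\varepsilon^{1/2-o(1)}$.

### 3.3 More on the `Full-Eval` iterations (finite differences and BFGS)

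We return to the line search and switching rules of [5], described in Section 2. The theory in [5] assumes, for constants $\kappa,u_p>0$, that

$$-g_k^\top p_k\ge\kappa\|g_k\|\|p_k\|,\qquad\|g_k\|\le u_p\|p_k\|. \tag{3.9}$$

**Proposition 3.1.** *Let Assumption 3.1 and (3.9) hold, and let $g_k$ be the forward FD gradient with fixed parameter $h$.*

*(a) Almost surely there are infinitely many `Low-Eval` iterations.*

*(b) For problem (3.4), and without Assumption 3.2, the conclusion of Theorem 3.2 holds for $x_0,\dots,x_N$ with probability at least (3.8) minus*

$$N\left(\frac{5\chi Gh}{c\kappa\varepsilon}\right)^n .$$

**Proof.** Given the history, the components of $g_k$ are independent and uniform on intervals of length $2\varepsilon/h$. Hence

$$\mathbb P_k(\|g_k\|\le t)\le(th/\varepsilon)^n. \tag{3.10}$$

(a) Suppose that all iterations are eventually `Full-Eval`. They are then all successful, with a common stepsize $\alpha$. By (3.10) and the conditional Borel–Cantelli lemma, almost surely infinitely many have $\|g_k\|>\varepsilon/(2h)$. By (2.1) and (3.9), each of these lowers the stored value by at least $c\gamma\rho(\alpha)\kappa\varepsilon^2/(4u_ph^2)$. This contradicts boundedness from below.

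(b) Every successful line search satisfies $f_k-f_{k+1}\ge c\kappa\|g_k\|\|x_{k+1}-x_k\|$. Consider the variant that declares the search unsuccessful whenever $c\kappa\|g_k\|<5\chi G$. It satisfies Assumption 3.2. By (3.10), the probability that it differs from the original method within $N$ iterations is at most the displayed quantity. $\square$

Thus, once $h\le c\kappa\varepsilon/(10\chi G)$, the stall persists for a number of iterations that is exponential in $n$ and proportional to $h^{-n}$.

The implementation in [5] uses $p_k=-H_kg_k$ and does not enforce (3.9). Its first direction is $-g_0$, and it sets $H_0=I$ if that search fails. Later it applies the BFGS update

$$H\leftarrow\Big(I-\frac{sy^\top}{s^\top y}\Big)H\Big(I-\frac{ys^\top}{s^\top y}\Big)+\frac{ss^\top}{s^\top y},$$

where $s$ and $y$ are the changes in the iterate and the FD gradient since the previous `Full-Eval` iteration. We take the update to be skipped unless $s^\top y\ge\epsilon_c\|s\|\|y\|>0$, with $\epsilon_c$ fixed.

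**Proposition 3.2.** *Let Assumption 3.1 hold, and fix the problem and a budget $N$. As $h\to0$, the probability that this implementation has a successful `Full-Eval` iteration among its first $N$ iterations tends to zero.*

**Proof.** Couple the runs for all $h$ by assigning directions and errors to iteration numbers and to positions within an iteration. Consider a reference run that computes $g_k$ and $H_k$ but declares every line search unsuccessful. The number of backtracks in an unsuccessful search depends only on $\alpha_k$. Hence $x_k,f_k,\alpha_k,t_k$ in the reference run depend neither on $h$ nor on the errors at the FD points.

As $h\to0$, the vector $hg_k$ converges to a vector $\hat g_k$ whose components are those errors minus $f_k-\phi(x_k)$. Given the reference trajectory, $\hat g_k$ has a density. Almost surely, then, $\hat g_k\ne0$ and $s^\top\hat g_k\ne0$ for each of the finitely many non-zero displacements $s$ within the budget.

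Either $H_k=I$, or $H_k\succeq ss^\top/(s^\top y)$ for the last pair used, where $0<s^\top y=\mathcal O(1/h)$. Therefore $g_k^\top H_kg_k\to\infty$ almost surely.

A successful search would lower the stored value by at least $c\gamma\rho(\alpha_k)g_k^\top H_kg_k$. This is impossible once that quantity exceeds $\Delta+2\varepsilon$. By induction on $k$, almost surely the actual and reference runs agree for $N$ iterations for all sufficiently small $h$. $\square$

The reference run satisfies Assumption 3.2, and at least every second iteration in it is `Low-Eval`. Theorems 3.1 and 3.2 therefore both describe the BFGS implementation over any fixed budget, in the limit of a small FD parameter.

## 4 Concluding remarks

The `Low-Eval` iterations of [5] handle bounded noise nearly as well as finite differences tuned to the noise level. With one pair of directions and stepsize halving, the worst-case loss is $2^{\sqrt{\log_2R}}$ up to constants. The loss is this small because a direction and its negative rarely fail together at intermediate stepsizes. A fixed number of independent directions lacks this property and loses a power of the noise level.

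The constants have not been optimized, so the results give orders of growth and do not predict the outcome of a particular experiment. The lower bound requires $n\ge4$, and we do not claim that its exponent for independent polling is sharp. Two natural questions remain: an explicit range of $h$ in Proposition 3.2, and the noise floor when the current point is evaluated afresh at every iteration.
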